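# The Asymptotically Optimal Error Exponent for Generic Bandlimited Fields Sampled at Unknown Locations on an Oversampled Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

A real bandlimited field with $K=2b+1$ Fourier coefficients is read without noise by sensors placed independently at unknown points of an equi-spaced $M$-point grid. For $M=K$, Mallick and Kumar found the best deployment law for a detector that ranks the readings by frequency. Its error exponent is about $3/K^3$.

This work optimizes over all laws and all detectors, for every $M\ge K$, with a null set of fields excluded. Whenever $M-K\to\infty$, the optimal exponent is shown to be asymptotic to $\Psi(M/K)$, where $\Psi(\rho)$ equals $\ln(2-1/\rho)$, $\ln(1+\rho/4)$ and $\frac12\ln\rho$ on $[1,2]$, $[2,4]$ and $[4,\infty)$ respectively. For large $b$, one extra grid point gives an optimal exponent of about $12/K^3$, and two give about $2/K$. On $4b+4$ points, order $b$ sensors are necessary and sufficient for a fixed small error probability, whereas at least order $b^3$ are needed on $2b+1$ points. The detector uses exhaustive search.

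## I. Introduction

A sensor that does not know its position reports only a field value. If such sensors are deployed uniformly, a field cannot be told apart from its shifts and flips [2]. The deployment law must therefore be asymmetric, and its choice is a design problem.

Mallick and Kumar [1] posed this problem on a grid of $K=2b+1$ points, the fewest that determine a field of bandwidth $b$. Their detector assigns the rarest reading to the least likely site, the next rarest to the next site, and so on. Their main theorem states that its error exponent is maximized by $p_i\propto(i+1)^2$. The resulting exponent is
$$
E_0=-\ln(1-\kappa)\sim \frac{3}{K^3},\qquad \kappa=\frac{6}{K(K+1)(2K+1)}. \tag{1}
$$
It is small because the counts alone must select one of $K!$ arrangements.

Here the same problem is studied on a grid of any size $M\ge K$, with the detector also free. On a finer grid the readings obey linear relations. For almost every field, $K+2$ distinct readings leave only the $2M$ shifts and flips as candidates. The law must then meet two competing demands: it should produce many distinct readings, and it should differ strongly from its own shifts and flips. The best compromise is described by a function $\Psi$ of the oversampling ratio $\rho=M/K$:
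$$
\Psi(\rho)=\begin{cases}\ln(2-1/\rho), & 1\le\rho\le2,\\ \ln(1+\rho/4), & 2\le\rho\le4,\\ \tfrac12\ln\rho, & \rho\ge4.\end{cases} \tag{2}
$$

The *main result*, Theorem 1, concerns noiseless readings and almost every field. The optimal exponent never exceeds $E_0+\Psi(M/K)$. This bound is exact for $M=K$, so the scheme of [1] is optimal among all detectors on its grid, and a larger exponent requires a finer grid. The bound is asymptotically exact whenever $M-K\to\infty$. In particular, any fixed oversampling ratio $\rho>1$ replaces an exponent of order $b^{-3}$ by one with a positive limit.

Theorem 2 treats a fixed excess $M-K$, and shows that the order jumps from $b^{-3}$ to $b^{-1}$ at exactly two extra points. It gives the leading constant except for even $M-K\ge4$, where only bounds are obtained. Theorem 3 carries the achievability bound of Theorem 1 over to approximate recovery in Gaussian noise, for noise below a field-dependent threshold.

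*Prior art:* The closest work is [1], and no later improvement of its exponent is known to the author. Marziliano and Vetterli [3] recovered bandlimited sequences from samples at unknown grid locations by combinatorial search, an idea used in the detector below. Elhami et al. [4] studied uniqueness when the unknown locations are constrained. In unlabeled sensing with a generic $K$-dimensional signal space, $2K$ unordered samples determine every signal [5], and $K+1$ determine a generic signal [6]. Toeplitz spaces are treated in [7]. These theorems do not cover the Fourier space of a grid, which has symmetries, and they do not concern deployment laws. Error exponents for binary tests with anonymous sensors appear in [8], [9].

*Notation:* Logarithms are natural, $j=\sqrt{-1}$, and $D(\cdot\|\cdot)$ is relative entropy. The relation $x\sim y$ means $x/y\to1$. Constants in $O(\cdot)$ are absolute.

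*Organization:* Section II gives the model and two lemmas. Section III presents the detector and the optimal exponents. Section IV treats noise, and Section V concludes.

## II. System model and preliminary results

### A. Spatial field model

Fix $b\ge1$ and let $K=2b+1$. Let $\mathcal V$ be the $K$-dimensional real space of real-valued fields
$$
g(x)=\sum_{k=-b}^{b}a[k]\,e^{j2\pi kx}.
$$
By trigonometric interpolation, any real values at $K$ distinct points of $[0,1)$ are taken by exactly one field.

The grid $\{i/M:0\le i<M\}$, where $M\ge K$, is identified with $\mathbb Z_M$, and $g[i]=g(i/M)$. Let $\mathcal D$ be the group of the $2M$ shifts and flips $i\mapsto u\pm i$. These maps extend to the circle, and $g\circ\gamma\in\mathcal V$ whenever $g\in\mathcal V$ and $\gamma\in\mathcal D$.

### B. Sensor deployment model

The locations $X_1,\dots,X_n$ are i.i.d. with a law $p$ on $\mathbb Z_M$ chosen by the designer. A detector $\hat g$ is any measurable function of the readings $Y_t=g[X_t]$. Define
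$$
e_n(p)=\inf_{\hat g}\ \operatorname*{ess\,sup}_{g\in\mathcal V}\ \mathbb P_g(\hat g\ne g),\qquad
E(p)=\liminf_{n\to\infty}\frac{-\ln e_n(p)}{n},\qquad E^*(M,b)=\sup_pE(p).
$$
The essential supremum is taken with respect to Lebesgue measure. It discards a null set of fields, as [1] does in assuming distinct grid values. The fields discarded by the detectors below lie in a finite union of proper subspaces.

Let $T_k(p)$ be the sum of the $k$ largest entries of $p$, and put
$$
B_\gamma(p)=\sum_i\sqrt{p_ip_{\gamma i}},\qquad
\beta_k(p)=\max\Big\{T_k(p),\ \max_{\gamma\in\mathcal D\setminus\{\mathrm{id}\}}B_\gamma(p)\Big\}.
$$
The Bhattacharyya coefficient $B_\gamma$ satisfies
$$
1-B_\gamma(p)=\tfrac12\sum_i\big(\sqrt{p_i}-\sqrt{p_{\gamma i}}\big)^2. \tag{3}
$$

### C. Ambiguities that remain on a fine grid

**Lemma 1.** *Let $(x_l)$ and $(x'_l)$ each be a list of $K+2$ distinct sites. Suppose that for every $g\in\mathcal V$ some $h\in\mathcal V$ satisfies $h[x'_l]=g[x_l]$ for all $l$. Then there is $\gamma\in\mathcal D$ with $x'_l=\gamma x_l$ for all $l$.*

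The first half of the proof is the classical fact that a generalized Reed–Solomon code determines its evaluation points up to a Möbius map (see Dür [10]).

*Proof:* Put $z_l=e^{j2\pi x_l/M}$ and $w_l=e^{j2\pi x'_l/M}$. The complex span of the vectors $(g[x_l])_l$ is
$$
U=\{(z_l^{-b}P(z_l))_l:\ \deg P\le 2b\}.
$$
Define $W$ in the same way from the $w_l$. Both spaces have dimension $K$, and $U\subseteq W$ by hypothesis. So $U=W$.

Let $\lambda_l=z_l^b/\prod_{l'\ne l}(z_l-z_{l'})$. Lagrange interpolation gives $\sum_lF(z_l)/\prod_{l'\ne l}(z_l-z_{l'})=0$ for every polynomial $F$ of degree at most $K$. Hence $(\lambda_l)$ and $(\lambda_lz_l)$ span the two-dimensional annihilator of $U$. The corresponding vectors $(\mu_l)$ and $(\mu_lw_l)$ for $W$ lie in this span, so
$$
\mu_l=\lambda_lQ_0(z_l),\qquad \mu_lw_l=\lambda_lQ_1(z_l)
$$
for polynomials $Q_0,Q_1$ of degree at most one. Thus $w_l=\phi(z_l)$, where $\phi=Q_1/Q_0$. This map is nonconstant because the $w_l$ are distinct.

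Since $b\ge1$, the vector $(w_l)$ lies in $W=U$. So $w_l=z_l^{-b}P(z_l)$ for some $P$ of degree at most $2b$. The polynomial $z^bQ_1-PQ_0$ has degree at most $K$ and has $K+2$ zeros, so it vanishes identically. Therefore $\phi$ has no pole in $\mathbb C\setminus\{0\}$. The same argument for $(w_l^{-1})$ shows that it has no zero there. A Möbius map with these properties has the form $cz^{\pm1}$, and $c=w_1z_1^{\mp1}$ is an $M$-th root of unity. ∎

For $M\ge K+2$, call $g$ *regular* if it has the following two properties:

- Its $M$ grid values are distinct.
- Every field that takes at least $K+2$ of these values on the grid equals $g\circ\gamma$ for some $\gamma\in\mathcal D$.

Almost every field is regular, by the generic-point argument of [6]. Indeed, for two lists not related by $\mathcal D$, Lemma 1 shows that the fields $g$ admitting a matching $h$ form a proper subspace. For lists with $x'_l=\gamma x_l$, interpolation forces $h=g\circ\gamma^{-1}$. Each condition $g[i]=g[i']$ with $i\ne i'$ also defines a proper subspace. Only finitely many subspaces arise.

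### D. Hypothesis testing limits

The converse results use the standard two-point method (compare Chernoff's theorem in [11]).

**Lemma 2.** *Let $S\subseteq\mathbb Z_M$.*

*(a) If $|S|<K$, then $e_n(p)\ge\frac12p(S)^n$.*

*(b) Let $\gamma\ne\mathrm{id}$ be an involution of $S$. Suppose that an invertible linear map $J$ of $\mathcal V$ satisfies $(Jg)[\gamma i]=g[i]$ for all $g\in\mathcal V$ and $i\in S$. Put $B=\sum_{i\in S}\sqrt{p_ip_{\gamma i}}$. Then $e_n(p)\ge\frac14B^{2n}$ and $e^{-E(p)}\ge B$.*

*Proof:* (a) Some nonzero $f\in\mathcal V$ vanishes on $S$. When all sensors land in $S$, the fields $g$ and $g+f$ give the same readings. So the error probabilities of any detector at these two fields sum to at least $p(S)^n$. Translation by $f$ preserves null sets, and the claim follows.

(b) The map $J$ preserves null sets and is not the identity, so $Jg\ne g$ for almost every $g$. Locations $x\in S^n$ under $g$ give the same readings as locations $\gamma x$ under $Jg$. Hence
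$$
2e_n(p)\ge\Sigma:=\sum_{x\in S^n}\min\{p^n(x),p^n(\gamma x)\}.
$$
The corresponding sum of maxima is at most $2$, so Cauchy–Schwarz gives $B^{2n}\le2\Sigma$.

For the exponent, assume $B>0$. Define the law $q_i=\sqrt{p_ip_{\gamma i}}/B$ on $S$, and put $\ell_i=\frac12\ln(p_i/p_{\gamma i})$ on its support. Since $q_{\gamma i}=q_i$ and $\ell_{\gamma i}=-\ell_i$, the $q$-mean of $\ell$ is zero. By Jensen's inequality,
$$
\Sigma=B^n\,\mathbb E_{q^n}\exp\Big(-\Big|\sum_t\ell_{X_t}\Big|\Big)\ge B^n\exp\Big(-\sqrt{n\,\mathbb E_q\ell^2}\Big).
$$
This gives $e^{-E(p)}\ge B$. ∎

Part (b) will be used in two ways. First, taking $S=\mathbb Z_M$ and $Jg=g\circ\gamma$ gives
$$
e^{-E(p)}\ge B_\gamma(p)\quad\text{for every flip }\gamma. \tag{4}
$$
Second, call two sites $i,i'\in S$ *exchangeable in $S$* if some $f\in\mathcal V$ has $f[i]=1$ and $f[i']=-1$, and vanishes on the rest of $S$. The involution $Jg=g-(g[i]-g[i'])f$ then swaps the two values, so
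$$
e^{-E(p)}\ge p(S)-\big(\sqrt{p_i}-\sqrt{p_{i'}}\big)^2. \tag{5}
$$
If $|S|=K$, any two sites of $S$ are exchangeable.

## III. Field detection and its error exponent

### A. The detection algorithm

For $M\ge K+2$, the following detector is used.

1. Equal readings are grouped. If fewer than $K+2$ distinct values occur, the zero field is returned.
2. Otherwise $K+2$ distinct values are selected. Their assignments to distinct sites are searched until one is interpolated by a field $h\in\mathcal V$.
3. For each candidate $h\circ\gamma$, $\gamma\in\mathcal D$, every reading $Y_t$ is labeled with the site $x_t$ at which the candidate takes that value.
4. A candidate with the largest likelihood $\prod_tp_{x_t}$ is returned.

**Example.** Let $b=1$ and $M=5$, and suppose that all five values of a regular field are seen. Of their $120$ arrangements on the grid, only $10$ are bandlimited. No two of these differ by a single swap, which is the dominant error in [1].

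Let $g$ be regular. Step 1 fails only if all sensors lie in some set of $K+1$ sites. Otherwise step 2 succeeds, since the true assignment is admissible, and the candidates are exactly the fields $g\circ\gamma^{-1}$. Such a candidate labels $Y_t$ with $\gamma X_t$. Markov's inequality for $\prod_t\sqrt{p_{\gamma X_t}/p_{X_t}}$ shows that it ties with or beats $g$ with probability at most $B_\gamma(p)^n$. Therefore
$$
e_n(p)\le\binom{M}{K+1}T_{K+1}(p)^n+\sum_{\gamma\ne\mathrm{id}}B_\gamma(p)^n,\qquad E(p)\ge-\ln\beta_{K+1}(p). \tag{6}
$$

### B. Error exponent maximization

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for all $b\ge1$, with $\delta_M=C\ln\ln M/\ln M$.*

*(i) For every $M\ge K$,*
$$
E^*(M,b)\le E_0+\Psi(M/K),
$$
*with equality when $M=K$.*

*(ii) For every $M\ge K+2$,*
$$
E^*(M,b)\ge(1-\delta_M)\,\Psi\big(M/(K+1)\big).
$$

*(iii) As $M-K\to\infty$, uniformly in $b$,*
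$$
E^*(M,b)\sim\Psi(M/K).
$$

The laws used for (ii) have at most two nonzero levels. A mass $\alpha$ is spread over a few heavy *anchor* sites, and the rest is spread over $s$ *bulk* sites. For a fixed ratio $\rho=M/K$ and large $b$, the parameters are as follows to first order.

| Oversampling | Anchor mass $\alpha$ | Bulk size $s$ |
|---|---|---|
| $1<\rho\le2$ | $(\rho-1)/(2\rho-1)$ | $M$ |
| $2\le\rho\le4$ | $(4-\rho)/(4+\rho)$ | $2K$ |
| $\rho\ge4$ | $0$ | $\sqrt{KM}$ |

The theorem rests on two lemmas, which give matching bounds on the minimum of $\beta_k$.

**Lemma 3.** *For $1\le k\le M$ and every law $p$,*
$$
\max\Big\{T_k(p),\ \max_{\gamma\text{ a flip}}B_\gamma(p)\Big\}\ge e^{-\Psi(M/k)}.
$$

*Proof:* Call the left side $\beta$, and put $T=T_k(p)$ and $\rho=M/k$. The case $T=1$ is trivial, so assume $T<1$. Then $\rho>1$, and the $k$-th largest entry $v$ of $p$ is positive. The number $w=kv$ satisfies
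$$
\frac{1-T}{\rho-1}\le w\le T.
$$
The $k$ largest entries have $\sqrt{p_i}\ge\sqrt v$, and the others have $\sqrt{p_i}\ge p_i/\sqrt v$. Averaging over the $M$ flips therefore gives
$$
\beta\ge\frac1M\sum_u\sum_i\sqrt{p_ip_{u-i}}=\frac1M\Big(\sum_i\sqrt{p_i}\Big)^2\ge\frac{(w+1-T)^2}{\rho w}=:F(w).
$$
The function $F$ decreases on $(0,1-T]$ and increases afterwards. Recall also that $\beta\ge T$.

If $\rho\le2$, then $w\ge(1-T)/(\rho-1)\ge1-T$. So
$$
\beta\ge F\Big(\frac{1-T}{\rho-1}\Big)=\frac{\rho(1-T)}{\rho-1}\ge\frac{\rho(1-\beta)}{\rho-1},
$$
which gives $\beta\ge\rho/(2\rho-1)$.

If $2\le\rho\le4$, then $\beta\ge F(1-T)=4(1-T)/\rho\ge4(1-\beta)/\rho$. This gives $\beta\ge4/(4+\rho)$.

If $\rho\ge4$ and $T>\frac12$, then $\beta>\rho^{-1/2}$. If $\rho\ge4$ and $T\le\frac12$, then $w\le T\le1-T$, so $\beta\ge F(T)=1/(\rho T)\ge1/(\rho\beta)$. Again $\beta\ge\rho^{-1/2}$. ∎

**Lemma 4.** *For a suitable absolute constant $C$, all $M\ge5$ and all $1\le k<M$, some law $p$ satisfies*
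$$
-\ln\beta_k(p)\ge(1-\delta_M)\Psi(M/k).
$$

The construction uses two standard objects of additive combinatorics: Sidon sets, and random sets with few representations of each sum (see, for example, [12]).

*Proof:* For bounded $M$ the claim is trivial once $C$ is large, so let $M$ be large. Put $\rho=M/k$ and $L=\ln(8M)$.

*Anchors.* Let $m=\lfloor(M/4)^{1/3}\rfloor$ and $A=\{l+2ml^2:0\le l<m\}$. Every element is below $2m^3\le M/2$. A sum of two elements, even modulo $M$, thus determines $l+l'$ and $l^2+l'^2$, and hence the unordered pair. It follows that a flip keeps at most two elements of $A$ inside $A$, and a nonzero shift keeps at most one. So
$$
\#\{i\in A:\gamma i\in A\}\le2\qquad(\gamma\ne\mathrm{id}). \tag{7}
$$

*Bulk.* For each $\theta\in(0,1]$ there is a set $S_0\subseteq\mathbb Z_M$ such that, for all $\gamma\neq\mathrm{id}$,
$$
|S_0|\ge\theta M-\sqrt{2\theta ML},\qquad
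\#\{i\in S_0:\gamma i\in S_0\}\le\theta^2M+3\sqrt{2\theta^2ML}+3L+2. \tag{8}
$$
To see this, include each site independently with probability $\theta$. By the Bernstein and Chernoff bounds, a sum of independent indicators with mean $\mu$ exceeds $\mu+\sqrt{2\mu L}+L$, or falls below $\mu-\sqrt{2\mu L}$, with probability at most $e^{-L}$ each.

A map $\gamma\ne\mathrm{id}$ has at most two fixed points. Color the other sites with three colors so that $i$ and $\gamma i$ always differ. Within one color the pairs $\{i,\gamma i\}$ are disjoint, so the events $\{i,\gamma i\}\subseteq S_0$ are independent. Apply the upper tail bound to each color of each $\gamma$, and the lower tail bound to $|S_0|$. The total failure probability is at most $6Me^{-L}<1$, which proves (8).

*Case 1: $1<\rho\le2$.* Put
$$
\alpha_0=1-e^{-\Psi(\rho)}=\frac{M-k}{2M-k}\le\frac13,\qquad
\alpha=\Big(\sqrt{\alpha_0}+\sqrt{\tfrac{m}{M-m}}\Big)^2=\alpha_0+O(M^{-1/3}).
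$$
Let $p_i=\alpha/m$ on $A$, and $p_i=(1-\alpha)/(M-m)$ elsewhere. The value of $\sqrt{p_i}$ on $A$ exceeds its value off $A$ by at least $\sqrt{\alpha_0/m}$.

By (7), each $\gamma\ne\mathrm{id}$ moves at least $m-2$ sites out of $A$, and equally many into $A$. So (3) gives $1-B_\gamma\ge(1-2/m)\alpha_0$. Since $m\le k$, the $M-k$ lightest sites are bulk sites, and
$$
1-T_k=\frac{(M-k)(1-\alpha)}{M-m}\ge\frac{1-\alpha}{1-\alpha_0}\,\alpha_0 .
$$
Thus $1-\beta_k\ge(1-O(M^{-1/3}))\alpha_0$. As $\alpha_0\le\frac13$, this yields $-\ln\beta_k\ge(1-O(M^{-1/3}))\Psi(\rho)$.

*Case 2: $2<\rho<4$.* Take $\theta=2/\rho$ in (8). Put $S=S_0\setminus A$, $s=|S|$ and $\alpha=(4-\rho)/(4+\rho)$. Spread mass $\alpha$ uniformly on $A$, and mass $1-\alpha$ uniformly on $S$. Then $s\ge2k(1-O(M^{-1/3}))$, so
$$
T_k\le\alpha+(1-\alpha)\frac ks\le\frac{1+\alpha}2+O(M^{-1/3}).
$$
Splitting $B_\gamma$ into anchor–anchor, mixed and bulk–bulk terms gives
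$$
B_\gamma\le\frac{2\alpha}{m}+\sqrt{\frac ms}+\frac{1-\alpha}{s}\,\#\{i\in S:\gamma i\in S\}\le(1-\alpha)\theta+O(M^{-1/3}).
$$
Both $(1+\alpha)/2$ and $(1-\alpha)\theta$ equal $4/(4+\rho)=e^{-\Psi(\rho)}$. Since $\Psi(\rho)\ge\ln\frac32$, the relative loss is again $O(M^{-1/3})$.

*Case 3: $\rho\ge4$.* Put $k'=\max\{k,L\}$, $\theta=\sqrt{k'/M}$ and $\xi=\sqrt{L/k'}\le1$. Let $p$ be uniform on $S_0$. The relative deficit $\sqrt{2L/(\theta M)}$ in the first bound of (8) is at most $\sqrt2\min\{\xi,(L/M)^{1/4}\}$. Hence $|S_0|\ge\sqrt{k'M}/(1+O(\xi))$. Every overlap in (8) is at most $k'(1+O(\xi))$. Therefore $\beta_k\le(1+O(\xi))\sqrt{k'/M}$, and
$$
-\ln\beta_k\ge\Psi(\rho)-\tfrac12\ln(k'/k)-O(\xi).
$$
If $k\ge\sqrt M$, the loss is $O(\sqrt L\,M^{-1/4})$, while $\Psi(\rho)\ge\ln2$. If $k<\sqrt M$, the loss is $O(\ln L)$, while $\Psi(\rho)\ge\frac14\ln M$. In both cases the relative loss is $O(\ln\ln M/\ln M)$. ∎

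*Proof of Theorem 1:* (i) The spacing argument of [1] is applied to the set $S$ of the $K$ heaviest sites. List their probabilities as $p_{(1)}\le\dots\le p_{(K)}$, and put $p_{(0)}=0$. Let $d$ be the least of the increments $\sqrt{p_{(l)}}-\sqrt{p_{(l-1)}}$. Then $\sqrt{p_{(l)}}\ge ld$, so
$$
T_K\ge d^2\sum_{l=1}^Kl^2=d^2/\kappa.
$$
If the least increment is the first, apply Lemma 2(a) to $S$ without its lightest site. Otherwise apply (5). Either way,
$$
e^{-E(p)}\ge T_K-d^2\ge(1-\kappa)T_K. \tag{9}
$$
Together with (4) and Lemma 3, this gives $e^{-E(p)}\ge(1-\kappa)e^{-\Psi(M/K)}$, which is the upper bound.

For $M=K$, the scheme of [1] attains it. Let $N_i$ be the number of sensors at site $i$. For $0<p_i\le p_{i'}$, Markov's inequality for $(p_{i'}/p_i)^{(N_i-N_{i'})/2}$ gives
$$
\mathbb P(N_i\ge N_{i'})\le\big(1-(\sqrt{p_{i'}}-\sqrt{p_i})^2\big)^n. \tag{10}
$$
With $p_i=\kappa(i+1)^2$, the ordering $0<N_0<\dots<N_{K-1}$ thus fails with probability at most $K(1-\kappa)^n$.

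(ii) Combine (6) with Lemma 4 for $k=K+1$.

(iii) Differentiating (2) shows that $\frac13\le\rho\Psi'(\rho)\le1$. Hence
$$
\Psi\Big(\frac MK\Big)-\Psi\Big(\frac M{K+1}\Big)\le\frac1K,\qquad
K\Psi\Big(\frac MK\Big)\ge\frac K3\ln\frac MK\ge\frac13\ln(1+M-K).
$$
Also $E_0\le1/K$. By the second inequality, $1/K=o(\Psi(M/K))$ uniformly as $M-K\to\infty$. So (i) and (ii) give (iii). ∎

### C. Grids with a few extra points

**Theorem 2.** *Fix $r\ge0$ and let $b\to\infty$. Then*
$$
E^*(K+r,b)\sim\begin{cases}3/K^3,& r=0,\\ 12/K^3,& r=1,\\ 2/K,& r=2,\\ (r-1)/K,& r\ge3\text{ odd}.\end{cases}
$$
*For even $r\ge4$, one has $r-1-o(1)\le K\,E^*(K+r,b)\le r+o(1)$.*

*Proof:* Note that $\Psi(M/k)=\ln(1+(M-k)/M)$ for $k\le M\le2k$. Theorem 1 thus settles $r=0$. For every $r\ge2$, it places $KE^*$ between $r-1-o(1)$ and $r+o(1)$. Three cases remain.

*The case $r=1$.* The vectors of grid values form the hyperplane $\sum_i(-1)^ig[i]=0$. So sites of equal parity are exchangeable in $\mathbb Z_M$. Put $d^2=1-e^{-E(p)}$. By (5), the $b+1$ numbers $\sqrt{p_i}$ in each parity class are at least $d$ apart. Hence $1\ge2d^2\sum_{l=0}^bl^2$, and $E(p)\le(12+o(1))/K^3$.

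For achievability, let $\sqrt{p_i}$ take the values $d,2d,\dots,(b+1)d$ on the even sites and $2d,3d,\dots,(b+2)d$ on the odd sites. Normalization gives $d^2\sim12/K^3$. For almost every field, the only sign vectors orthogonal to its grid values are $\pm((-1)^i)_i$. Once all $M$ values are seen, they can therefore be split into the two parity classes.

Rank each class by frequency, and declare the class with the smaller minimum count to be even. An error requires an empty site, one of $2b$ adjacent inversions or ties, or a failed comparison of the two lightest sites of the classes. By (10), the total probability is at most $2M(1-d^2)^n$.

*The case $r=2$.* Up to scale, the only linear relation among the values at the $K+1$ nonzero sites has coefficients $c_i=\sin(2\pi(b+1)i/M)$. Since $M$ is odd and coprime to $b+1$, these numbers are distinct. Also $c_{-i}=-c_i$.

Suppose that two lists of $K+1$ distinct sites satisfy the hypothesis of Lemma 1. Shift each so that it omits $0$. The two relations are proportional, so $c_{x'_l}=\lambda c_{x_l}$ for a real $\lambda$. Comparing the largest moduli gives $\lambda=\pm1$, and hence $x'_l=\lambda x_l$. So on this grid Lemma 1 holds with $K+1$ sites. The detector then needs only $K+1$ distinct values, and (6) becomes $E(p)\ge-\ln\beta_K(p)$. Lemma 4 with $k=K$ gives $E^*\ge(2-o(1))/K$.

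*The case of odd $r\ge3$.* Now $M$ is even. Fix any law $p$. By the spacing argument, two distinct even sites $i,i'$ satisfy $(\sqrt{p_i}-\sqrt{p_{i'}})^2=O(M^{-3})$. The flip $\gamma x=i+i'-x$ fixes two sites and swaps $M/2-1$ pairs. Delete the $(r-1)/2$ lightest pairs other than $\{i,i'\}$. The remaining set $S$ consists of the two fixed sites and $b$ pairs, and $p(S)\ge1-(r-1)/(M-4)$.

The fields with $f\circ\gamma=-f$ form a $b$-dimensional space, and they vanish at the fixed sites. Such a field that also vanishes on the $b$ pairs has $K+1$ zeros, so it is zero. Hence its values can be prescribed freely at one site of each pair. It follows that $i$ and $i'$ are exchangeable in $S$, and (5) gives $E(p)\le(r-1+o(1))/K$. ∎

### D. Number of sensors for a target error probability

An explicit law already gives the best order in $b$. Let $M=4b+4$. Put mass $\frac14$ on each of the sites $0,1,3$, and spread the remaining $\frac14$ uniformly over the other sites. Then
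$$
1-T_{K+1}=\frac{M/2}{4(M-3)}>\frac18.
$$
The set $\{0,1,3\}$ has distinct pairwise sums modulo $M$. As in (7), each $\gamma\ne\mathrm{id}$ therefore moves at least one of its elements outside it. Since $M\ge8$, (3) gives $1-B_\gamma\ge\frac14(1-5^{-1/2})^2>\frac1{14}$. By (6),
$$
e_n\le2^Me^{-n/8}+2Me^{-n/14}.
$$
So $e_n\le\varepsilon$ as soon as
$$
n\ge\max\big\{8\ln(2^{M+1}/\varepsilon),\ 14\ln(4M/\varepsilon)\big\}. \tag{11}
$$

The right side is $O(b+\ln(1/\varepsilon))$, and for $\varepsilon\le\frac18$ no law on this grid improves that order. First, $n\ge K$ is necessary. With fewer readings, a Gaussian random field has a non-atomic conditional law even when the locations are given, so $e_n=1$. Second, Lemmas 2 and 3 with $k=K-1$ give $e_n\ge4^{-n-1}$, because $M/(K-1)\le4$.

On the grid $M=K$, the argument for (9) and the finite-$n$ bounds of Lemma 2 give $e_n\ge\frac14(1-\kappa)^{2n}$. Every law and every detector on that grid therefore need
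$$
n\ge\frac{\ln(1/(4\varepsilon))}{2E_0}\sim\frac{K^3}{6}\ln\frac1{4\varepsilon}. \tag{12}
$$
The table evaluates both bounds at $\varepsilon=0.01$ for the bandwidths simulated in [1].

| $b$ | 3 | 5 | 10 | 20 |
|---|---|---|---|---|
| Necessary on $2b+1$ points, by (12) | 225 | 814 | 5329 | 38338 |
| Sufficient on $4b+4$ points, by (11) | 132 | 176 | 287 | 509 |

## IV. Reconstruction from noisy readings

Step 2 of the detector tests exact linear relations, so it is natural to ask whether the gain survives small noise. Let $M\ge K+2$ and $Y_t=g[X_t]+W_t$, where the $W_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the locations. Fix a law $p$ and a rate $R$ with $0<R<-\ln\beta_{K+1}(p)$.

Put $\tau=\sqrt\sigma$. Call a field $h$ *plausible* if there are labels $x_1,\dots,x_n\in\mathbb Z_M$ such that:

- their empirical law $q$ satisfies $D(q\|p)\le R$;
- $|Y_t-h[x_t]|\le\tau$ for all but at most $\tau n$ indices $t$.

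The estimator $\hat g$ returns a plausible field if one exists, and the zero field otherwise. It adapts Hoeffding's relative entropy test [13].

**Theorem 3.** *For every regular $g$ and every $\eta>0$, there is $\sigma_0=\sigma_0(g,p,R,\eta)>0$ such that, for $0<\sigma\le\sigma_0$ and all $n$,*
$$
\mathbb P\big(\|\hat g-g\|_\infty>\eta\big)\le\big((n+1)^M+1\big)e^{-nR}.
$$

*Proof:* By the method of types [11], the empirical law of the true locations has $D(q\|p)>R$ with probability at most $(n+1)^Me^{-nR}$. Since $\mathbb P(|W_t|>\tau)\le e^{-\tau^2/(2\sigma^2)}$, more than $\tau n$ noise samples exceed $\tau$ in modulus with probability at most $(2e^{-\tau^3/(2\sigma^2)})^n$. This is at most $e^{-nR}$ for small $\sigma$. Outside these two events, $g$ is plausible.

It remains to show that, for small $\tau$ and any $n$ and any data, no field $h$ with $\|h-g\|_\infty>\eta$ is plausible together with $g$. Suppose instead that such fields $h_l$ exist along a sequence $\tau_l\to0$. Let $Q_l$ be the joint empirical law on $\mathbb Z_M^2$ of the labels for $g$ and for $h_l$. It gives mass at most $2\tau_l$ to the pairs $(x,x')$ with $|g[x]-h_l[x']|>2\tau_l$.

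Pass to a subsequence with $Q_l\to Q$. The marginals $q,q'$ of $Q$ satisfy $D(q\|p)\le R$ and $D(q'\|p)\le R$. Moreover, $h_l[x']\to g[x]$ whenever $Q(x,x')>0$.

Since $D(q\|p)\ge-\ln p(\operatorname{supp}q)$ and $R<-\ln T_{K+1}(p)$, the support of $q$ has at least $K+2$ sites. Distinct sites have distinct partners under $Q$, because the grid values of $g$ are distinct. By interpolation, $h_l$ converges to a field $h\ne g$ that takes $K+2$ grid values of $g$ on the grid. Regularity gives $h=g\circ\gamma^{-1}$ with $\gamma\ne\mathrm{id}$. Then $Q$ is supported on the pairs $(x,\gamma x)$, so $q'_{\gamma x}=q_x$. The log-sum inequality now gives
$$
2R\ge D(q\|p)+D(q'\|p)=2\sum_xq_x\ln\frac{q_x}{\sqrt{p_xp_{\gamma x}}}\ge-2\ln B_\gamma(p)>2R,
$$
which is a contradiction. ∎

## V. Conclusion

The deployment problem of Mallick and Kumar was studied for all grid sizes and all detectors, for noiseless readings of almost every field. Their exponent, of order $b^{-3}$, is the best possible on $2b+1$ points. The order rises to $b^{-1}$ on $2b+3$ points, and the optimal exponent is asymptotic to $\Psi(M/K)$ once the number of extra points grows.

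Three questions remain open. The leading constant for a fixed even excess $M-K\ge4$ was only bounded. The search in step 2 takes at least exponential time in $b$ in the worst case. Finally, the noise threshold in Theorem 3 depends on the field and is not explicit.
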